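# The Decidable Prefix Fragments of Relational First-Order Modal Logic Without Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Few fragments of first-order modal logic (FOML) have a decidable satisfiability problem. Joshi and Padmanabha (2025) added one that lacks the finite model property: the bundled fragment $\exists\Box+\Box\exists$ over increasing domains. We show that bundling can be dropped. Consider formulas in negation normal form without equality, constants or function symbols, and call the string of quantifiers between a subformula and the nearest $\Diamond$ above it its *prefix*. We prove decidability, over both increasing and constant domains, when literals have prefixes in $\exists^*\forall^{\le2}\exists^*$, boxes have prefixes in $\exists^*\forall^{\le1}\exists^*$, and diamonds have arbitrary prefixes. This fragment contains both $\exists\Box+\Box\exists$ and the Gödel class.

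We then classify all fragments given by three subword-closed sets of prefixes, one each for literals, boxes and diamonds. There are exactly six maximal decidable ones over increasing domains and seven over constant domains. The fragment above is the greatest decidable one that contains $\exists\Box+\Box\exists$. The results hold over arbitrary, serial and reflexive frames.

## 1 Introduction

First-order modal logic allows quantifiers and modalities to be nested freely. If $\Box$ expresses belief, then $\forall x\exists y\,\Box\,\mathtt{Supervises}(y,x)$ says that the agent can name a supposed supervisor for everyone. The formula $\forall x\forall y\,(\mathtt{Met}(x,y)\lor\Diamond\neg\mathtt{Met}(x,y))$ says that the agent never wrongly believes that two people have met.

This freedom is costly. Satisfiability is undecidable already with unary predicates (Kripke 1962) or with two variables (Kontchakov, Kurucz, and Zakharyaschev 2005). In classical logic, the border is known exactly for quantifier prefixes. For relational sentences without equality, the maximal decidable prefix classes are the Bernays–Schönfinkel class $\exists^*\forall^*$ and the Gödel class $\exists^*\forall^2\exists^*$ (Börger, Grädel, and Gurevich 2001).

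Two main restrictions have produced decidable fragments of FOML. In *monodic* fragments, a modal subformula has at most one free variable (Wolter and Zakharyaschev 2001; see Artale et al. 2025 for recent extensions). In *bundled* fragments, each quantifier is attached to a modality (Wang 2017; Padmanabha, Ramanujam, and Wang 2018). Liu et al. (2023) classified the combinations of the four basic bundles over increasing domains, except for $\exists\Box+\Box\exists$, which can force an infinite domain. Its decidability is the main result of Joshi and Padmanabha (2025), the work closest to ours.

We ask how far that result extends once quantifiers are detached from modalities. A diamond can be given its own successor world for each choice of values of its variables, and in that world the variables behave like constants. So we count quantifiers only from the nearest diamond downwards. A *prefix fragment* specifies which quantifier strings may then lead to a literal, to a box, and to a diamond. We write
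$$\mathsf A=\exists^*\forall^{\le1}\exists^*,\qquad \mathsf G=\exists^*\forall^{\le2}\exists^*,\qquad \mathsf{BS}=\exists^*\forall^*,\qquad \mathsf{all}=\{\exists,\forall\}^*.$$

| | Literals | Boxes | Diamonds | Maximal decidable over |
|---|---|---|---|---|
| $F_1$ | $\mathsf G$ | $\mathsf A$ | $\mathsf{all}$ | increasing and constant domains |
| $F_2$ | $\mathsf{BS}$ | $\mathsf A$ | $\mathsf A$ | increasing and constant domains |
| $F_3$ | $\mathsf{BS}$ | $\exists^*\forall^{\le1}$ | $\mathsf{all}$ | increasing and constant domains |
| $F_4$ | $\mathsf G$ | $\mathsf G$ | $\exists^*$ | increasing and constant domains |
| $F_5$ | $\mathsf{BS}$ | $\mathsf{BS}$ | $\mathsf{BS}$ | increasing domains |
| $F_6$ | $\mathsf A$ | $\mathsf{BS}$ | $\mathsf{BS}$ | increasing domains |
| $F_7$ | $\mathsf{BS}$ | $\mathsf{BS}$ | $\exists^*$ | constant domains |
| $F_8$ | $\forall^*$ | $\forall^*$ | $\forall^*$ | constant domains |
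| $F_9$ | $\exists^*$ | $\forall^*$ | $\forall^*$ | constant domains |

*Figure 1: The maximal decidable prefix fragments of relational FOML without equality.*

**Our contribution.** We prove that $F_1$ is decidable. It extends $\exists\Box+\Box\exists$ by unbundled quantification, by the whole Gödel class at every world, and by unbounded quantifier alternation in front of diamonds. We also prove that Figure 1 is exhaustive. In particular, every decidable prefix fragment that contains $\exists\Box+\Box\exists$ lies inside $F_1$.

Arranging witnesses in a forest is an idea of Joshi and Padmanabha, although we do not rely on their tableau. We keep the forest infinite and apply Rabin's theorem, as is done for classical classes with infinity axioms (Börger, Grädel, and Gurevich 2001, Chapter 7). The main obstacle is that $F_1$ constrains predicates on all pairs of elements, while monadic logic cannot quantify over binary relations. We overcome it by combining the classical fresh-witness construction for the Gödel class with the composition method (Shelah 1975).

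Prefixes do not record where boxes occur. Our classification therefore complements that of Liu et al. and does not subsume it: for example, $\forall\Box+\exists\Box$ lies in no fragment of Figure 1. Our procedure is non-elementary, and we make no claim about exact complexity.

**Organization of the paper.** Section 2 gives the definitions, and Section 3 discusses $F_1$ and states the results. Section 4 describes the decision procedure, whose soundness and completeness are proved in Sections 5 and 6. Sections 7 and 8 finish the classification, and Section 9 lists open questions.

## 2 Preliminary

**Definition 1 (FOML syntax).** Formulas are in negation normal form:
$$\alpha::=P\bar x\mid\neg P\bar x\mid\alpha\land\alpha\mid\alpha\lor\alpha\mid\exists x\,\alpha\mid\forall x\,\alpha\mid\Box\alpha\mid\Diamond\alpha .$$
Predicates have arbitrary arity, and free variables are allowed. We call $P\bar x$ and $\neg P\bar x$ *literals*, $\Box\alpha$ a *box*, $\Diamond\alpha$ a *diamond*, and $\alpha$ the *body* of the last two.

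**Definition 2 (FOML structure and semantics).** An *increasing domain model* $\mathcal M$ has a countable set of worlds, an accessibility relation $\to$, and a countable domain $\mathcal D$. Each world $w$ has a non-empty local domain $\delta(w)\subseteq\mathcal D$ and an interpretation of the predicates on it, and $w\to v$ implies $\delta(w)\subseteq\delta(v)$. In a *constant domain model*, $\delta(w)=\mathcal D$ for all $w$.

At $w$, quantifiers range over $\delta(w)$ and modalities over the successors of $w$. We write $\mathcal M,w\models\alpha[\sigma]$ for truth under an assignment $\sigma$ into $\delta(w)$. The formula $\alpha$ is *satisfiable* if this holds for some $\mathcal M,w,\sigma$.

Given $h:K\to\delta(w)$, the *pullback along $h$* is the interpretation on $K$ in which $P\bar a$ holds iff $P(h\bar a)$ holds at $w$. Composition of maps is written by juxtaposition.

We rename variables so that, in the input formula $\theta$, no variable is bound twice or is both bound and free. Subformulas are always occurrences. The *level* of a subformula is the number of modalities above it. A subformula of $\chi$ is *local* in $\chi$ if it has the same level as $\chi$. An *assignment for $\chi$* gives values to the free variables of $\theta$ and to all variables bound above $\chi$.

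### 2.1 Prefix fragments

**Definition 3 (Prefix fragment).** The *prefix* of a subformula $\chi$ is the word of quantifiers strictly above $\chi$ and below the nearest diamond strictly above $\chi$, read downwards. If there is no such diamond, we read from the root.

Let $\Pi_\ell,\Pi_\Box,\Pi_\Diamond\subseteq\{\exists,\forall\}^*$ be non-empty and closed under deleting letters. The *prefix fragment* $[\Pi_\ell,\Pi_\Box,\Pi_\Diamond]$ consists of the formulas whose literals, boxes and diamonds have prefixes in $\Pi_\ell$, $\Pi_\Box$ and $\Pi_\Diamond$, respectively.

For example, in $\forall x\Diamond\exists y\Box\forall z\,Pxyz$ the diamond has prefix $\forall$, the box has prefix $\exists$, and the literal has prefix $\exists\forall$.

### 2.2 Monadic logic on a forest

Let $\mathbb F$ be the set of non-empty finite sequences of natural numbers, where the *children* of $t$ are the sequences $tn$. It is a disjoint union of infinitely many trees, one for each first entry. By MSO we mean the logic with equality, membership and the child relation, and with quantifiers over nodes, sets and finite sets. Both $\mathbb F$ and finiteness are definable in the full binary tree, so Rabin's theorem takes the following form.

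**Theorem 4 (Rabin 1969).** The MSO theory of $\mathbb F$ is decidable.

Write $\equiv_k$ for agreement on all MSO formulas of quantifier rank at most $k$. For a fixed finite list of free variables, $\equiv_k$ has finitely many classes, the *$k$-types*. A finite list of formulas defining them is computable. We also use the following standard fact (cf. Shelah 1975).

**Lemma 5 (Composition).** Let $\mathfrak A_j\equiv_k\mathfrak B_j$ for all $j$ in some index set. The structures may carry set parameters and named nodes, each name being used at one index only. Then $\bigsqcup_j\mathfrak A_j\equiv_k\bigsqcup_j\mathfrak B_j$.

*Proof.* Play the Ehrenfeucht–Fraïssé game separately in each pair of summands, answering an empty set by an empty set. A finite set meets finitely many summands, so it receives a finite answer. ∎

## 3 The $[\mathsf G,\mathsf A,\mathsf{all}]$ fragment

In negation normal form, $\exists\Box+\Box\exists$ is built from literals by $\land,\lor,\Box,\Diamond$ and the bundles $\exists x\Box$, $\Box\exists x$, $\forall x\Diamond$, $\Diamond\forall x$. The quantifier of $\forall x\Diamond$ occurs only in the prefix of that diamond. The quantifier of $\Diamond\forall x$ comes first in any prefix containing it. So literals and boxes have prefixes in $\forall^{\le1}\exists^*$, and $\exists\Box+\Box\exists$ is contained in $F_1$. The Gödel class is contained in the modality-free part of $F_1$.

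These two parts interact. Consider the following formula of $F_1$:
$$\forall x\exists y\,\Box\big((\neg Ux\land\neg Vx)\lor Uy\big)\ \land\ \forall x\forall y\,\big(Pxy\lor\Diamond(Vx\land\neg Uy)\big)\ \land\ \forall x\,\neg Pxx .$$
Let $f$ choose witnesses for the first conjunct. In each successor, $Va$ implies $U(f^na)$ for all $n\ge1$. Hence $P$ contains the transitive closure of $f$, and the domain is infinite. For a model, take the domain $\mathbb N$, let $P$ be $<$, and add for each $n$ a successor with $V=\{n\}$ and $U=\{m\mid m>n\}$. Thus what a predicate must say about a pair can depend on an arbitrarily long chain of witnesses.

Our results concern the language of Definition 1.

**Theorem 6.** Satisfiability for $F_1$, $F_2$ and $F_3$ is decidable, both over increasing and over constant domain models.

**Theorem 7.** A prefix fragment is decidable over increasing domain models iff it is contained in one of $F_1,\dots,F_6$. It is decidable over constant domain models iff it is contained in one of $F_1,\dots,F_4,F_7,F_8,F_9$.

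## 4 Rules for $F_1$, $F_2$ and $F_3$

Fix $\theta$ in one of these fragments. We express its satisfiability by an MSO sentence about $\mathbb F$.

A subformula is *simple* if its prefix contains at most one $\forall$. In particular, every box is simple. The *moving* variables of a simple formula are the variable of that $\forall$, if there is one, and the variables of the later quantifiers in the prefix. The other variables of its assignments are *fixed*.

**Definition 8 (Thin set).** A set $R_\chi$ of assignments into $\mathbb F$ for a simple formula $\chi$ is *thin* if:

1. all its members agree on the fixed variables;
2. each member sends every moving variable except the first to a child of the value of the preceding moving variable.

A thin set is *coded* by the values of the fixed variables together with the set $X_\chi$ of values of the last moving variable. If there is no moving variable, then $|R_\chi|\le1$, and we let $X_\chi\neq\emptyset$ mean $R_\chi\neq\emptyset$. Membership in $R_\chi$ is definable from the code, so MSO can quantify over thin sets.

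The only *entry* of level $0$ is $\theta$. The entries of level $i+1$ are the bodies of the boxes and diamonds of level $i$. All entries are simple.

**Definition 9 (Request).** A *request* of level $i$ consists of a non-empty set $D\subseteq\mathbb F$ and, for each entry $\chi$ of level $i$, a thin set $R_\chi$ of assignments into $D$.

We define MSO properties $\mathrm{Sat}_i$ of requests by downward induction on $i$. Call a simple formula *terminal* if it is a literal, a diamond, or a formula $\forall y\,\varphi$ whose prefix already contains $\forall$. A terminal has no local box, because boxes are simple.

$\mathrm{Sat}_i$ says that the request extends to thin sets $R_\chi$ of assignments into $D$, one for every simple $\chi$ of level $i$ and all coded within $D$, which obey Figure 2.

| Rule | Condition |
|---|---|
| $\land$ | $R_{\varphi\land\psi}\subseteq R_\varphi\cap R_\psi$ |
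| $\lor$ | $R_{\varphi\lor\psi}\subseteq R_\varphi\cup R_\psi$ |
| $\exists$ | if $\sigma\in R_{\exists x\varphi}$, then $\sigma[x\mapsto a]\in R_\varphi$ for some $a\in D$ |
| $\forall$ | if $\forall x\varphi$ is not terminal and $\sigma\in R_{\forall x\varphi}$, then $\sigma[x\mapsto a]\in R_\varphi$ for all $a\in D$ |
| terminal | the test described below succeeds |

*Figure 2: The rules at one level.*

Let $\bar c$ list the nodes that the codes give to fixed variables, and let $C\subseteq D$ be the set of these nodes.

Let $\Diamond\gamma$ have level $i$, and let $\sigma$ be any assignment for it into $D$. We say that $\Diamond\gamma[\sigma]$ is *accepted* if, for some $D'\supseteq D$, $\mathrm{Sat}_{i+1}$ holds of the request with domain $D'$ that assigns:

- $\{\sigma\}$ to $\gamma$;
- $R_{\Box\beta}$ to the body $\beta$ of each box of level $i$;
- $\emptyset$ to all other entries.

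For constant domains we require $D'=D$; this is the only difference between the two semantics. At the highest level there are no diamonds, so the induction can start.

Let $I$ interpret the predicates of $\theta$ on $D$, and let $\varphi$ have level $i$ and no local box. Define $I\Vdash\varphi[\sigma]$ by evaluating literals in $I$, diamonds by acceptance, and quantifiers over $D$. Call $\varphi$ *pure* if it has no local box and no local literal. For pure $\varphi$, the relation $\Vdash$ is independent of $I$ and is MSO-definable.

A *solution* is an interpretation $I$ with $I\Vdash\chi[\sigma]$ for every terminal $\chi$ of level $i$ and every $\sigma\in R_\chi$. The test is an MSO condition designed to guarantee a solution.

**The test for $F_2$ and $F_3$.** It says that there are a partition of $D$ into at most $|\bar c|+2^{|\theta|}$ classes and a solution in which the truth of an atom depends only on the classes of its arguments. This is expressed by set quantifiers and a finite disjunction.

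**The test for $F_1$.** There are three kinds of terminals.

1. *Pure terminals.* What they require is already an MSO condition.
2. *Literals.* For each predicate $P$, they determine definable sets $P^+$ and $P^-$ of tuples on which $P$ must be true and false, respectively.
3. *Terminals $\chi=\forall y\,\varphi$ with a local literal.* Literal prefixes lie in $\mathsf G$. So $\chi$ has exactly one moving variable, and every local quantifier of $\varphi$ with a local literal in its scope is existential.

In the third case, pull those existential quantifiers to the front, replace the fixed variables by their values in $\bar c$, and use the names $x,y$ for the two universal variables. Then $\varphi$ becomes $\exists\bar z_\chi\,\mu_\chi$, where $\mu_\chi$ is built by $\land,\lor$ from literals and pure formulas. Let $\bar z$ concatenate the disjoint tuples $\bar z_\chi$. Together, these terminals require
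$$I\Vdash\forall x\forall y\exists\bar z\,\mu,\qquad\text{where }\ \mu=\bigwedge_\chi\,(x\in X_\chi\rightarrow\mu_\chi).\tag{1}$$

The test guesses a set $Y_\alpha\subseteq D$ for every atom $\alpha(x)$ with arguments among $x,\bar c$. If $\alpha$ has predicate $P$, add the argument tuple of $\alpha(a)$ to $P^+$ for $a\in Y_\alpha$, and to $P^-$ for $a\in D\setminus Y_\alpha$. Now $P^+\cup P^-$ contains every tuple over $C\cup\{a\}$, for each $a\in D$.

Let $k$ bound the quantifier ranks of the MSO definitions of the sets $P^\pm$ and of the pure formulas in $\mu$. Let $\mathrm{tp}(a,b)$ be the $k$-type of $(a,b)$ in $\mathbb F$, with $D$, the codes and the sets $Y_\alpha$ as parameters. For an interpretation $J$, let $\mathrm{at}_J(a,b)$ be the truth assignment that $J$ gives to the atoms over $x,y,\bar c$ when $(x,y)=(a,b)$.

**Definition 10 (Plan).** A *plan* $H$ is a set of pairs, each consisting of a $k$-type and such a truth assignment. An interpretation $J$ on a set $K$ with $C\subseteq K\subseteq D$ is *good* for $H$ if:

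1. within $K$, each $P$ is true on $P^+$ and false on $P^-$;
2. $(\mathrm{tp}(a,b),\mathrm{at}_J(a,b))\in H$ for all $a,b\in K$.

The test says that the requirements of the pure terminals hold, and that there are sets $Y_\alpha$ and a plan $H$ satisfying:

- **(T1)** $P^+\cap P^-=\emptyset$ for every $P$.
- **(T2)** For all $a,b\in D$, there is a good interpretation on $C\cup\{a,b\}$.
- **(T3)** For all $a,b\in D$, every good $J$ on $C\cup\{a,b\}$ and every finite set $K$, there are a tuple $\bar e$ in $D\setminus K$ and a good extension of $J$ to $C\cup\{a,b,\bar e\}$ in which $\mu(a,b,\bar e)$ holds.

In (T3), the pure formulas are still evaluated over all of $D$. There are finitely many plans. An interpretation on a tuple of bounded length is given by a truth assignment to finitely many atoms that respects the equalities among the nodes. So the test can be effectively written in MSO.

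**Theorem 11.** In either semantics, $\mathrm{Sat}_0$ holds of some request with $R_\theta\ne\emptyset$ iff $\theta$ is satisfiable.

Theorem 6 follows from Theorems 4 and 11. The next two sections prove Theorem 11. As for tableaux, soundness means that the rules never reject a satisfiable formula.

## 5 Soundness

Fix a model $\mathcal M$. A map $\pi:\mathbb F\to\mathcal D$ is *rich* if every node has, for each $d\in\mathcal D$, infinitely many children with value $d$. Rich maps exist because $\mathcal D$ is countable, and changing finitely many values preserves richness. Say that $R_\chi$ is *true at $w$ under $\pi$* if $\mathcal M,w\models\chi[\pi\sigma]$ for all $\sigma\in R_\chi$.

**Lemma 12.** Let $\pi$ be rich and $w$ a world. If a request of level $i$ has domain $D=\pi^{-1}(\delta(w))$ and all its sets are true at $w$ under $\pi$, then it satisfies $\mathrm{Sat}_i$.

*Proof.* We use downward induction on $i$, for all $\pi$ and $w$ at once. Define the remaining sets from the entries downwards.

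- For a conjunction or disjunction $\chi$, give each immediate subformula the members of $R_\chi$ that make it true.
- For a non-terminal $\chi=\forall x\varphi$, there is no moving variable, so $|R_\chi|\le1$. Extend its member, if any, by every $a\in D$.
- For $\chi=\exists y\varphi$, extend each member of $R_\chi$ by one node whose $\pi$-value is a witness in $\delta(w)$. If $\chi$ has moving variables, use richness to choose a child of the value of the last one. Otherwise $|R_\chi|\le1$, and any choice will do.

These sets are thin, are true at $w$ under $\pi$, and obey the first four rules. For the test we use the following claim.

**Claim.** Let $\pi'$ be rich with $\pi'^{-1}(\delta(w))=D$, and let every $R_{\Box\beta}$ of level $i$ be true at $w$ under $\pi'$. If $\varphi$ is pure of level $i$ and $\mathcal M,w\models\varphi[\pi'\tau]$, then $\Vdash\varphi[\tau]$.

If $\varphi$ is a diamond, choose a successor $v$ satisfying its body. The induction hypothesis for $\pi'$ and $v$ shows that it is accepted, with $D'=\pi'^{-1}(\delta(v))$. Over constant domains $D'=D$. The other cases follow by induction on $\varphi$, since $\pi'$ maps $D$ onto $\delta(w)$. This proves the claim. Taking $\pi'=\pi$ settles the pure terminals.

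*The test for $F_1$.* Let $I$ be the pullback along $\pi$ on $D$. Let $Y_\alpha$ be the truth set of $\alpha$ in $I$, and put
$$H=\{(\mathrm{tp}(a,b),\mathrm{at}_I(a,b))\mid a,b\in D\}.$$
Then $I$ is good, which gives (T1) and (T2).

For (T3), take $a,b,J,K$ as stated there. Since $J$ is good, there are $a',b'\in D$ with
$$\mathrm{tp}(a',b')=\mathrm{tp}(a,b),\qquad \mathrm{at}_I(a',b')=\mathrm{at}_J(a,b).$$
Equip each tree of $\mathbb F$ with the restrictions of the set parameters. By the pigeonhole principle, there are distinct, pairwise $\equiv_k$ trees $T_0,T_1,\dots$ that avoid the finite set $K\cup C\cup\{a,b,a',b'\}$. Match each $T_j$ with $T_{j+1}$, and every other tree with itself. With the parameters understood, Lemma 5 gives
$$(\mathbb F\setminus T_0,a,b)\equiv_k(\mathbb F,a,b)\equiv_k(\mathbb F,a',b')\equiv_k(\mathbb F\setminus T_0,a',b').\tag{2}$$

The sets $R_\chi$ are true at $w$. So some tuple $\bar d$ in $\delta(w)$ makes $\mu_\chi(\pi a',\pi b',\bar d)$ true at $w$ for every $\chi$ in (1) with $a'\in X_\chi$. By richness, there is $\bar e$ in $T_0$ with $\pi\bar e=\bar d$. This tuple lies in $D\setminus K$, and the claim gives $I\Vdash\mu(a',b',\bar e)$. Adding the summand $(T_0,\bar e)$ to both ends of (2) yields
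$$(\mathbb F,a,b,\bar e)\equiv_k(\mathbb F,a',b',\bar e).$$

Hence the map $f$ that sends $a,b$ to $a',b'$ and fixes $C$ and $\bar e$ is well defined and preserves all MSO formulas of rank at most $k$. Let $J'$ make $P\bar u$ true iff $I$ makes $P(f\bar u)$ true. Then $J'$ extends $J$, by the choice of $a',b'$. It is good, since $f$ preserves the sets $P^\pm$ and the types of pairs. It satisfies $\mu(a,b,\bar e)$, since $f$ also preserves the pure formulas in $\mu$ and the sets $X_\chi$. This proves (T3).

*The test for $F_2$ and $F_3$.* Choose a representative in $D$ for each pattern of membership in the sets $X_\chi$ that occurs in $D$. Let $r:D\to D$ fix $C$ and send every other node to the representative of its pattern. It has at most $|\bar c|+2^{|\theta|}$ fibres, and
$$\sigma\in R_\chi\ \Longrightarrow\ r\sigma\in R_\chi\qquad\text{whenever $\chi$ has at most one moving variable.}\tag{3}$$
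We show that the pullback $I$ along $\pi r$ is a solution.

Let $\chi$ be a terminal that is not pure. Literal prefixes lie in $\mathsf{BS}$, so $\chi$ has at most one moving variable and is built by $\land,\lor,\forall$ from literals and pure formulas. By (3), it suffices to prove, along this construction,
$$\mathcal M,w\models\varphi[\pi r\tau]\ \Longrightarrow\ I\Vdash\varphi[\tau].$$
The cases of literals, $\land$, $\lor$ and $\forall$ are immediate. In $F_2$ no pure formula occurs in the construction, since its local diamonds would have two $\forall$'s in their prefixes.

In $F_3$, let $\varphi$ be pure. Let $\pi'$ agree with $\pi r$ on the finite range of $\tau$ and with $\pi$ elsewhere. It is rich, and $\pi'^{-1}(\delta(w))=D$. A box has at most one moving variable, and $r$ fixes $C$. So for $\sigma\in R_{\Box\beta}$, the assignment $\pi'\sigma$ is either $\pi\sigma$ or $\pi r\sigma$. By (3), $R_{\Box\beta}$ is true at $w$ under $\pi'$. Since $\pi'\tau=\pi r\tau$, the claim gives $\Vdash\varphi[\tau]$. ∎

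For $(\Leftarrow)$ of Theorem 11, lift a satisfying assignment for $\theta$ through a rich map and apply Lemma 12 with $i=0$.

## 6 Completeness

**Lemma 13.** If the test succeeds, there is a solution.

*Proof.* For $F_2$ and $F_3$ this is part of the test. For $F_1$, we first show that good interpretations can be amalgamated.

Let $J_1,J_2$ be good on $K_1,K_2$ and agree on $K_1\cap K_2$. For each $a\in K_1\setminus K_2$ and $b\in K_2\setminus K_1$, choose a good $J_{ab}$ on $C\cup\{a,b\}$ by (T2). The domain of $J_{ab}$ shares at most one node outside $C$ with the domain of any other of these interpretations. On such an overlap the sets $P^\pm$ decide every atom, so all the interpretations are compatible. Take their union, and make each remaining atom $P\bar u$ over $K_1\cup K_2$ true iff $\bar u\in P^+$. The result respects $P^\pm$ by (T1). It is good, because any two nodes lie, together with $C$, in one of the pieces.

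Now enumerate $D^2$. Starting from (T2), we build an increasing chain of good interpretations on finite sets. To treat a pair $(a,b)$, amalgamate the current interpretation with a good one on $C\cup\{a\}$, and then with one on $C\cup\{b\}$. These exist by (T2), and the overlaps are again decided by $P^\pm$.

Call the result $J$ and its domain $K$. Apply (T3) to $K$ and the restriction of $J$ to $C\cup\{a,b\}$. The domain of the extension meets $K$ exactly in $C\cup\{a,b\}$, so we can amalgamate it with $J$. The pair $(a,b)$ now has witnesses for $\mu$.

The union of the chain is an interpretation on $D$ that respects $P^\pm$ and satisfies (1). The pure terminals were checked by the test, so this is a solution. ∎

**Lemma 14.** If a request with domain $D$ satisfies $\mathrm{Sat}_i$, then some model has a world with local domain $D$ that satisfies $\chi[\sigma]$ for every entry $\chi$ of level $i$ and every $\sigma\in R_\chi$. In the constant domain version, this model has constant domain $D$.

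*Proof.* We use downward induction on $i$. Take the sets provided by $\mathrm{Sat}_i$ and a solution $I$. Create a world $w$ with local domain $D$ and interpretation $I$. For each of the countably many accepted $\Diamond\gamma[\sigma]$, the induction hypothesis gives a model and a world for the corresponding request. Take these models with disjoint sets of worlds, and make the given worlds the successors of $w$. The domain condition holds because $D'\supseteq D$, or $D'=D$ in the constant version.

Every accepted diamond is true at $w$. Diamonds occur only positively, so every terminal $\chi$ is true at $w$ under all members of $R_\chi$. The same holds for boxes, since each successor satisfies $\beta$ under all members of $R_{\Box\beta}$. By the first four rules, it holds for all simple formulas of level $i$. ∎

The case $i=0$ gives $(\Rightarrow)$ of Theorem 11. This completes the proof of Theorem 6.

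## 7 The remaining decidable fragments

**Lemma 15.** $F_4$ and $F_7$ are decidable in both semantics.

*Proof.* In these fragments no diamond is in the scope of a $\forall$. Given a model of $\theta$, we select a tree of copies of its worlds. At the root, mark $\theta$ with its satisfying assignment. Pass marks to both conjuncts, to one true disjunct, and to the body of an existential quantifier with one witness. For each marked diamond, copy one witnessing successor, and mark there its body and the bodies of the marked boxes.

At each copy, a subformula is marked with at most one assignment. So the tree has depth and branching at most $|\theta|$. Marked universal formulas contain no diamond and therefore stay true. By induction, all marked formulas stay true.

It remains to decide satisfiability on each of these finitely many frames. Use a predicate $P_w$ for each $P$ and each world $w$, and expand boxes and diamonds into finite conjunctions and disjunctions. For increasing domains, relativize quantifiers to unary predicates $D_w$. State that these increase along edges, and that the root's is non-empty and contains the free variables.

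All quantifiers above diamonds were existential. So the resulting first-order formula has all its literal prefixes in $\mathsf G$, or all in $\mathsf{BS}$. Theorem 6 applies. ∎

For $F_5$, the next proof is essentially the argument of Liu et al. (2023) for their loosely bundled fragment. For $F_6$ we use the theorem of Ackermann (1928): every satisfiable relational $\exists^*\forall\exists^*$ sentence without equality has a finite model.

**Lemma 16.** $F_5$ and $F_6$ are decidable over increasing domain models.

*Proof.* Unsatisfiability is recursively enumerable, by the standard translation into first-order logic. So it suffices to show that satisfiable formulas have finite models. We prove the following by downward induction on $i$.

> Let $K$ be finite and non-empty, and let $h:K\to\delta(w)$. Let $\Gamma$ be a finite set of pairs $(\chi,\sigma)$, where $\chi$ has level $i$, $\sigma$ maps into $K$, and $\mathcal M,w\models\chi[h\sigma]$. Then all the $\chi[\sigma]$ hold together at a world of a finite model, with local domain including $K$.

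Split conjunctions, choose true disjuncts, and remove leading existential quantifiers by adding to $K$ new elements that $h$ sends to witnesses. Each $\chi$ is now a literal, a box, a diamond or a universal formula. In $F_5$ no local $\exists$ remains, and we let $I$ be the pullback along $h$ on $K'=K$.

In $F_6$, the body of each formula $\forall x\varphi$ in $\Gamma$ is built by $\land,\lor$ from parts of two kinds:

- (a) formulas with no modality and no $\forall$;
- (b) formulas built by $\land,\lor,\forall$ from boxes and diamonds.

In each pair, replace each part of kind (b) by a fresh unary atom $Ux$, interpreted in $\delta(w)$ by the truth set of that part. Treat the elements of $K$ as constants. Conjoin the resulting formulas and the literals of $\Gamma$. Add that each constant $a$ has the same pattern of $U$-predicates as $h(a)$, and that every element has a pattern realized in $\delta(w)$.

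With the constants existentially quantified, this is equivalent to a satisfiable $\exists^*\forall\exists^*$ sentence. Take a finite model $(K',I)$. By duplicating elements we may assume that the constants are distinct, so $K\subseteq K'$. Extend $h$ to $K'$ so that it preserves patterns.

In both cases, create a world with domain $K'$ and interpretation $I$. Consider all instances over $K'$ of boxes and diamonds of level $i$ that are true at $w$ under $h$. For each such diamond, apply the induction hypothesis, at a witnessing successor, to its body and the bodies of all those boxes. Attach the resulting worlds as successors.

All these instances are now true at the new world. Hence so is every formula built from boxes and diamonds by $\land,\lor,\forall$ that is true under $h$. With the choice of $I$, this gives $\Gamma$. ∎

**Lemma 17.** $F_8$ and $F_9$ are decidable over constant domain models.

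*Proof.* Both lie in $F_5$. So it suffices to turn an increasing domain model of $\theta$, generated by a satisfying world $w_0$, into a constant domain model. In $F_8$ there is no $\exists$, and we restrict all local domains to $\delta(w_0)$.

In $F_9$, an existential subformula contains no modality and no $\forall$. Neither it nor a literal has a $\forall$ in its prefix. Fix a surjection $h:\mathbb N\to\delta(w_0)$. Consider a set $\Gamma$ of pairs $(\chi,\sigma)$ of one level, all true at a world $w$ under $h$, where $\sigma$ maps into $\mathbb N$ and $\chi$ is in the scope of no $\exists$. Suppose that only finitely many pairs have a formula with empty prefix. We show by downward induction on the level that $\Gamma$ has a model with constant domain $\mathbb N$.

Close $\Gamma$ under taking conjuncts, true disjuncts, and all instances of universal formulas. The finiteness condition persists. Thus $\Gamma$ has finitely many pairs with a literal or an existential formula, and they mention finitely many numbers. Change $h$ on finitely many other numbers to provide their witnesses, and interpret the predicates at a new world by pullback along the changed map.

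For each diamond in $\Gamma$, apply the induction hypothesis, with the original $h$, to its body and the bodies of the boxes in $\Gamma$. Attach the resulting worlds as successors. The new world satisfies $\Gamma$. Taking $\Gamma=\{(\theta,\sigma)\}$, where $h\sigma$ satisfies $\theta$ at $w_0$, finishes the proof. ∎

## 8 Undecidable fragments

Going down from a box, one reaches a literal or a first diamond, and its prefix extends that of the box. So we may assume $\Pi_\Box\subseteq\Pi_\ell\cup\Pi_\Diamond$ without changing the fragment.

**Lemma 18.** Under this assumption, $[\Pi_\ell,\Pi_\Box,\Pi_\Diamond]$ is undecidable in both semantics in cases 1–3, and over constant domains in case 4.

1. $\forall\exists\forall\in\Pi_\ell$, or both $\forall\exists,\forall\forall\forall\in\Pi_\ell$.
2. $\forall\forall\forall\in\Pi_\ell$, $\forall\exists\in\Pi_\Box$ and $\forall\forall\in\Pi_\Diamond$.
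3. $\forall\forall\in\Pi_\Box$, $\forall\in\Pi_\Diamond$, and either $\forall\exists\in\Pi_\Box\cup\Pi_\Diamond$ or both $\forall\forall,\forall\exists\in\Pi_\ell$.
4. $\forall\forall\in\Pi_\Box$, $\forall\in\Pi_\Diamond$, and either $\exists\in\Pi_\Box\cup\Pi_\Diamond$ or both $\forall,\exists\in\Pi_\ell$.

*Proof.* Satisfiability is undecidable for equality-free sentences $\forall x\exists y\forall z\,\eta$ with $\eta$ quantifier-free and all predicates binary (Kahr, Moore, and Wang 1962). With $S$ fresh and $\psi=\neg Sxy\lor\eta$, such a sentence is equisatisfiable with
$$\Psi=\forall x\exists y\,Sxy\ \land\ \forall x\forall y\forall z\,\psi .$$
This settles case 1. In each other case we give a formula of the fragment that is equivalent to $\Psi$ on a single reflexive world. It then remains to extract a model of $\Psi$ from any world $w$ satisfying that formula.

*Case 2.* If case 1 fails, then $\forall\exists\in\Pi_\Diamond$. Take
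$$\forall x\exists y\,\Box\Diamond Sxy\ \land\ \forall x\forall y\,(Sxy\lor\Diamond\Box\neg Sxy)\ \land\ \forall x\forall y\forall z\,\psi .$$
Since $\Box\Diamond Sxy$ contradicts $\Diamond\Box\neg Sxy$, this implies $\Psi$ at $w$.

*Cases 3 and 4.* We make all worlds at a fixed depth agree on the predicates, adapting a device of Padmanabha, Ramanujam, and Wang (2018). If $\forall\forall\in\Pi_\ell$, put $\lambda^\circ=\lambda^\bullet=\lambda$ for each literal $\lambda$. Otherwise $\forall\forall\in\Pi_\Diamond$, and we put $\lambda^\circ=\Diamond\lambda$ and $\lambda^\bullet=\Box\lambda$. Either way, $\lambda^\bullet$ contradicts $\bar\lambda^\circ$, where $\bar\lambda$ is the complementary literal. Let $\psi^\bullet$ result from $\psi$ by replacing each literal $\lambda$ with $\lambda^\bullet$. Take
$$\forall x\forall y\bigwedge_P\big(\Box^3(Pxy)^\circ\lor\Box^3(\neg Pxy)^\circ\big)\ \land\ \forall x\Diamond\forall y\Diamond\forall z\Diamond\,\psi^\bullet\ \land\ \omega,$$
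where $\omega$ is given by any applicable row below.

| Case | Condition | $\omega$ |
|---|---|---|
| 3 | $\forall\exists\in\Pi_\Diamond$ | $\forall x\exists y\,\Diamond^3(Sxy)^\bullet$ |
| 3 | $\forall\exists\in\Pi_\Box\cap\Pi_\ell$ | $\forall x\exists y\,\Box^3(Sxy)^\bullet$ |
| 3 | $\forall\forall,\forall\exists\in\Pi_\ell$ | $\forall x\exists y\,Sxy\land\forall x\forall y\,(\neg Sxy\lor\Box^3Sxy)$ |
| 4 | $\exists\in\Pi_\Diamond$ | $\forall x\Diamond\exists y\,\Diamond^2(Sxy)^\bullet$ |
| 4 | $\exists\in\Pi_\Box\cap\Pi_\ell$ | $\forall x\Diamond^3\exists y\,(Sxy)^\bullet$ |
| 4 | $\forall,\exists\in\Pi_\ell$ | $\forall x\Diamond\big(\exists y\,Sxy\land\forall y\,(\neg Sxy\lor\Diamond^2(Sxy)^\bullet)\big)$ |

Define $\mathfrak A$ on $\delta(w)$ by letting $Pab$ hold iff $w$ satisfies $\Box^3(Pab)^\circ$. If a literal $\lambda$ over $\delta(w)$ is false in $\mathfrak A$, then by this definition and the first conjunct, $\bar\lambda^\circ$ holds at every world three steps from $w$. So if $\lambda^\bullet$ holds at some such world, then $\lambda$ is true in $\mathfrak A$.

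The second conjunct therefore gives $\mathfrak A\models\forall x\forall y\forall z\,\psi$. It also shows that some world lies three steps from $w$. By $\omega$, for each $a\in\delta(w)$ there is $b\in\delta(w)$ such that $(Sab)^\bullet$ holds at some such world. In case 4, $b\in\delta(w)$ because the domain is constant. Hence $\mathfrak A\models\Psi$. ∎

*Proof of Theorem 7.* The listed fragments are decidable by Theorem 6 and Lemmas 15–17. Conversely, suppose that no case of Lemma 18 applies for the semantics considered. Since case 1 fails, either $\Pi_\ell\subseteq\mathsf G$, or $\forall\forall\forall\in\Pi_\ell\subseteq\mathsf{BS}$.

- **$\forall\forall\notin\Pi_\Box$.** Then $\Pi_\Box\subseteq\mathsf A$. If $\Pi_\ell\subseteq\mathsf G$, the fragment lies in $F_1$. Otherwise, since case 2 fails, $\forall\forall\notin\Pi_\Diamond$ or $\forall\exists\notin\Pi_\Box$. The fragment then lies in $F_2$ or $F_3$, respectively.
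- **$\forall\notin\Pi_\Diamond$.** Then $\Pi_\Diamond\subseteq\exists^*$ and $\Pi_\Box\subseteq\Pi_\ell\cup\exists^*$. The fragment lies in $F_4$ or in $F_7\subseteq F_5$.
- **$\forall\forall\in\Pi_\Box$ and $\forall\in\Pi_\Diamond$.** Since case 3 fails, $\Pi_\Box,\Pi_\Diamond\subseteq\mathsf{BS}$, and $\Pi_\ell$ lies in $\mathsf{BS}$ or $\mathsf A$. This gives $F_5$ or $F_6$. Over constant domains case 4 fails too, so $\Pi_\Box,\Pi_\Diamond\subseteq\forall^*$, and $\Pi_\ell$ lies in $\forall^*$ or $\exists^*$. This gives $F_8$ or $F_9$. ∎

Every row of Figure 1 satisfies $\Pi_\Box\subseteq\Pi_\ell\cup\Pi_\Diamond$, so each permitted prefix occurs in some formula of its fragment. Inclusion between these fragments is thus componentwise, and the fragments in each list of Theorem 7 are pairwise incomparable.

**Corollary 19.** In both semantics, $F_1$ is the greatest decidable prefix fragment containing $\exists\Box+\Box\exists$.

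*Proof.* The formula $\Diamond\forall x\exists y\Box Pxy\land\Diamond\forall x\forall y\Diamond Pxy$ belongs to $\exists\Box+\Box\exists$ and to none of $F_2,\dots,F_9$. ∎

**Corollary 20.** Theorems 6 and 7 and Corollary 19 also hold over serial frames and over reflexive frames.

*Proof.* The reductions of Lemma 18 need only one reflexive world, so they remain valid. For decidability, we reduce to arbitrary frames within the same fragment.

For serial frames, conjoin $\Box^t\Diamond(Qu\lor\neg Qu)$, with $u$ free, for all $t$ up to the modal depth of $\theta$. All new prefixes are empty. In a model of the result, adding loops at worlds without successors does not affect $\theta$.

For reflexive frames, replace each $\Box\beta$ by $\beta\land\Box\beta$, from the inside out. This preserves prefixes, and it preserves truth on reflexive frames. By induction, if a translated subformula holds at a world, then the original holds there in the reflexive closure. ∎

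## 9 Conclusion

The decidability of $\exists\Box+\Box\exists$ does not depend on bundling. It is enough that, counted from the last diamond, boxes have Ackermann prefixes and literals have Gödel prefixes. Among prefix fragments containing $\exists\Box+\Box\exists$, neither condition can be weakened.

Equality cannot be added to $F_1$, since the Gödel class with equality is undecidable (Goldfarb 1984). We leave open the classification with equality, with function symbols, and over transitive frames, as well as the exact complexity of the fragments in Figure 1. It would also be interesting to classify prefixes that record the positions of boxes, which would bring the loosely bundled fragment into the same framework.
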